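# The Bit Complexity of Collaborative Pure Exploration in Kernel Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative pure exploration, $V$ agents share the work of identifying a best arm. When arms are unstructured, a nearly $V$-fold speedup costs only $\tilde O(V)$ bits of communication. We prove that linear and kernel bandits admit no such dimension-free scheme. We construct $\mathrm{poly}(d)$ arms in $\mathbb R^d$ on which linear speedup costs $\Theta(d+V)$ bits, although the answer has only $O(\log d)$ bits. On these arms, any speedup $\beta$ above an absolute constant costs $\Omega(\beta d/V+\sqrt{\beta d})$ bits. Hence, with $o(\sqrt d)$ bits, no number of agents gains more than a constant factor. The bound allows identical agents, fully adaptive sampling and unlimited rounds. For related tasks under a product kernel, the worst-case cost of full speedup is, up to logarithmic factors, the rank of the task kernel times the rank of the arm kernel. We also derive communication lower bounds for regret minimization and a polynomial memory–sample trade-off.

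## 1 Introduction

In pure exploration, a learner pulls arms, observes noisy rewards, and tries to name the best arm. Collaborative Pure Exploration (CoPE) divides this work among $V$ agents (Hillel et al., 2013; Tao et al., 2019). In the classic multi-armed bandit (MAB), collaboration is almost free. Agents split the $n$ arms, eliminate bad arms locally, and compare notes on the few that remain. A speedup of $\tilde\Omega(V)$ then takes $O(V\log^2 n)$ words (Karpov and Zhang, 2023).

Du et al. (2023) extended CoPE to kernel rewards and related tasks, in a model called CoPE-KB. They singled out communication as its main difficulty, since what the agents learn is now a high-dimensional parameter. Their algorithms broadcast $O(nV)$ real numbers per round. However, agents only have to name an arm, and nothing obliges them to exchange the parameter. This leaves a basic question open: *must the communication needed for speedup grow with the dimension?*

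Existing lower bound methods do not answer this question, because agents choose their own measurements. Their views of the parameter can overlap in any pattern, and the pattern can depend on what they observe. The situation resembles number-on-the-forehead protocols and branching programs (Babai et al., 1992; Beame et al., 2003). For decision problems in those models, known bounds become trivial once each coordinate may be read polylogarithmically many times.

We answer the question affirmatively, with a bound that degrades only linearly in the number of readings. The proof exploits the fact that noisy readings of a *continuous* parameter never agree exactly. Our contributions are as follows.

- **A tight bound for a common task.** On a fixed set of $\mathrm{poly}(d)$ arms, linear speedup takes $\Theta(d+V)$ bits, and every sufficiently large constant speedup takes $\Omega(d/V+\sqrt d)$ bits (Theorem 1). The best previous lower bound we know for speedup $\beta$ in this setting is $\Omega(\beta)$, apart from the length of the answer.
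- **Regret and memory.** On the same arms, near-optimal group regret takes $\tilde\Omega(d)$ bits. A single learner with $M$ bits of memory needs $\Omega(\sqrt{d/M})$ times the optimal number of samples (Corollary 1).
- **A near-tight bound for related tasks.** The sample and round complexities of the fixed-confidence algorithm of Du et al. can be attained, up to a logarithmic factor in the rounding term, with a number of bits nearly linear in the effective dimension (Theorem 2). Nearly that many bits are needed to exploit a low-rank task kernel, even when the arms are unstructured (Theorem 3).

All proofs are in the appendix.

## 2 Related Work

**Collaborative Pure Exploration.** Hillel et al. (2013) and Tao et al. (2019) study the trade-off between speedup and rounds in MAB. Karpov and Zhang (2023) count bits and show that speedup $\beta$ needs $\Omega(\beta)$ of them. They also prove an $\Omega(nV)$ bound when the target is an average of different local bandits, so that no agent can solve the problem alone. In all of our lower bounds, every agent can solve her task alone, and communication serves only to save samples. Du et al. (2023) give no lower bound on bits.

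**Distributed Linear and Kernel Bandits.** For regret minimization, Wang et al. (2020) communicate $\tilde O(V)$ numbers in MAB and $\tilde O(Vd)$ in linear bandits, and they prove an $\Omega(V)$ lower bound. Li et al. (2022) compress kernel statistics by Nyström approximation. Lower bounds that grow with $d$ are known for the unit ball (Salgia and Zhao, 2023) and for random contexts (Amani et al., 2023). In both settings a good arm or policy already takes $\Omega(d)$ bits to describe, whereas our answer takes $O(\log d)$.

**Statistical Inference with Limited Communication.** Shamir (2014) and Braverman et al. (2016) prove that detecting a biased coordinate is expensive when samples are given passively. Their instances become cheap when agents can divide the coordinates among themselves.

We borrow several tools. The product form of transcripts and the coordinate-wise use of information follow Bar-Yossef et al. (2004). Lemma 2 is an $\ell_1$ analogue, for adaptive experiments, of the Fisher information bounds of Barnes et al. (2020). Lemma 3 cancels an exponential with auxiliary Poisson variables, a device from Monte Carlo sampling (e.g., Zhang and De Sa, 2019).

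## 3 CoPE-KB with a Bit Budget

**Agents and Rewards.** Agent $v\in[V]$ has a set $\tilde{\mathcal X}_v$ of $n$ arms, and $\tilde{\mathcal X}$ is the union of these sets. Pulling $x$ returns $F(x)=\phi(x)^\top\theta^*$ plus independent noise. The arm sets and the feature map $\phi$ are public, and $\theta^*$ is unknown. The noise is $1$-sub-Gaussian in our upper bounds and $\mathcal N(0,1)$ in our lower bounds. Each agent has a unique best arm $x_{v,*}$, and $\Delta_{\min}$ denotes the smallest gap over all tasks.

**Multi-Task Kernel.** An element of $\tilde{\mathcal X}_v$ pairs the task feature $z_v$ with an arm feature. The kernel $k(x,x')=\phi(x)^\top\phi(x')$ is the product of a task kernel and an arm kernel, with Gram matrices $K_{\mathcal Z}$ and $K_{\mathcal X}$. The features therefore span at most $\mathrm{rank}(K_{\mathcal Z})\,\mathrm{rank}(K_{\mathcal X})$ dimensions.

**Communication.** Agents write bits on a public blackboard. A shared random seed and the bits written so far determine who writes next, when she writes, and when the writing stops. Agents may pull arms adaptively at any time and may use private randomness. An algorithm *uses $B$ bits* if it never writes more than $B$ bits in total. Rounds and computation are unrestricted, and each broadcast is charged only once.

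**Objectives.** For a common task we bound the number of pulls of *each* agent, as Hillel et al. and Tao et al. do. Otherwise a single agent could do all the work. For different tasks we follow Du et al. and bound only the *average* number of pulls. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides logarithmic factors in the problem parameters.

## 4 Common-Task CoPE-KB

In this section all agents have the same arms $\mathcal X\subset\mathbb R^d$, and the kernel is linear.

### 4.1 The Hard Arm Set

Let $d$ be large, and set
$$\eta=10^{-6},\qquad \ell=\lceil 3\ln d/\eta\rceil,\qquad L=d^3,\qquad m=d^{150}.$$
We have not optimized these constants. Independently and uniformly, draw *supports* $S_1,\dots,S_L\subset[d]$ of size $\ell$ and *codewords* $c_1,\dots,c_m\in\{\pm1\}^\ell$. We identify each support with $[\ell]$ in increasing order.

The *pattern arm* $x_{i,j}$ equals $c_j/\ell$ on $S_i$ and zero elsewhere. The set $\mathcal X$ consists of all pattern arms and the arms $e_1/4,\dots,e_d/4$. Thus $n\le d^{154}$, and every arm has $\ell_1$ norm at most $1$. We fix a draw with the four properties of Lemma 1 (Appendix A.1), which hold with probability $1-o(1)$.

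For $\Delta\in(0,1]$, let $\Theta_\Delta$ be the set of $\theta^*\in[-\Delta,\Delta]^d$ for which some pattern arm beats every other arm by at least $\Delta/8$. Put $H=d/\Delta^2$.

### 4.2 The Cost of Speedup

**Theorem 1 (Common-Task Bit Complexity).** *There are absolute constants $c,c_0>0$ such that the following holds for all large $d$, all $\Delta\in(0,1]$ and all $V\ge1$.*

*(a) Suppose an algorithm uses $B$ bits and at most $T=H/\beta$ pulls per agent, where $\beta\ge1/c_0$. Suppose also that for every $\theta^*\in\Theta_\Delta$, agent $1$ returns the best arm with probability at least $1/2$. Then $V>c_0\beta$ and*
$$B\ \ge\ c\cdot\max\Big\{\frac{\beta d}{V},\ \sqrt{\beta d},\ \beta\Big\}.$$

*(b) If $V\le H$, there is a one-round algorithm with $T\le36H/V$ and $B=O(d+V)$ in which, for every $\theta^*\in\Theta_\Delta$, all agents return the best arm with probability at least $0.9$.*

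**Remark 1.** Taking $V=1$ shows that the optimal single-agent budget is $\Theta(H)$. So $\beta$ is the true speedup up to a constant factor. For $V$ between a large constant and $H$, linear speedup therefore costs $\Theta(d+V)$ bits, with no logarithmic gap. When $\Delta$ is constant, the agents make only $O(d)$ pulls in total, and they must write a constant number of bits *per pull*. When $\Delta\le d^{-1/2}$, the instances satisfy the usual normalization $\|\theta^*\|_2\le1$.

**Proof Idea.** Write $\theta^*=\Delta u$, and first let $u$ be uniform on $[-1,1]^d$. A short summary of the samples reveals little about a typical coordinate of $u$, even to someone who knows all the other coordinates (Lemma 2). So on a typical support, the transcript cannot identify a uniformly random sign pattern.

To make $x_{i,j}$ the best arm, we replace the random pattern on $S_i$ by the codeword $c_j$. A centralized learner would notice this. However, the probability of a transcript is a product of one factor per agent. An agent with few pulls contributes a factor that is close to a low-degree polynomial (Lemma 3). Products of such polynomials cannot tell a random code from the set of all sign patterns (Lemma 1).

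**Interpretation.** The same arm set is hard for two other problems.

**Corollary 1.** *For the arm set $\mathcal X$:*

*(a) Let $\kappa\ge1$, $V\ge256\kappa^2/c_0$ and $VT\ge256\kappa^2d^2$. Suppose $V$ agents each play $T$ steps, and their total expected regret is at most $\kappa\sqrt{dVT}$ whenever $\|\theta^*\|_2\le1$. Then they use $\Omega(d/\kappa^2)$ bits.*

*(b) Suppose a single learner keeps $M\ge1$ bits of memory between pulls and finds the best arm with probability at least $1/2$ for every $\theta^*\in\Theta_\Delta$. Then its budget is $\Omega(H\sqrt{d/M})$ pulls.*

**Remark 2.** With unlimited communication, a polylogarithmic $\kappa$ is achievable on $\mathrm{poly}(d)$ arms (Lattimore and Szepesvári, 2020, Chapter 22). Part (a) thus shows that the dimension-free MAB protocol of Wang et al. (2020) has no analogue that attains this rate in linear bandits. Part (b) also separates the two models, since in MAB it suffices to store a single arm to get near-optimal sample complexity (Jin et al., 2021).

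## 5 Multi-Task CoPE-KB

We return to general kernels and tasks. Fix a regularization parameter $\xi>0$. For a distribution $\lambda$ on $\tilde{\mathcal X}$, let $\Sigma_\lambda=\sum_x\lambda_x\phi(x)\phi(x)^\top$ and $A(\lambda)=\xi I+\Sigma_\lambda$. The hardness of Du et al. and the effective dimension are
$$\rho^*(\xi)=\min_\lambda\max_{v,\ x\in\tilde{\mathcal X}_v\setminus\{x_{v,*}\}}\frac{\|\phi(x_{v,*})-\phi(x)\|^2_{A(\lambda)^{-1}}}{(F(x_{v,*})-F(x))^2},\qquad d_\xi=\max_\lambda\mathrm{Tr}\big(A(\lambda)^{-1}\Sigma_\lambda\big).$$
The quantity $d_\xi$ is at most $\mathrm{rank}(K_{\mathcal Z})\,\mathrm{rank}(K_{\mathcal X})$. It is also at most the maximum information gain $\max_\lambda\ln\det(I+\Sigma_\lambda/\xi)$.

### 5.1 Algorithm SparseCoKernel

The purpose of this algorithm is to show that our lower bounds are tight, and its ingredients are known. It combines design-based elimination (Fiez et al., 2019; Du et al., 2023), designs of small support (Wang et al., 2020), ridge leverage sampling (Alaoui and Mahoney, 2015) and stochastic rounding (as in Salgia and Zhao, 2023). Stochastic rounding maps a real number to one of its two neighboring integers while preserving its mean.

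> **Algorithm 1: SparseCoKernel.**
> **Input:** $\delta$, $\xi$, and an integer $J\ge J_0:=\lceil16(d_\xi+1)\ln(2nV)\rceil$.
> Set $\mathcal A_v=\tilde{\mathcal X}_v$ for all $v$. For $r=1,2,\dots$, until every $\mathcal A_v$ is a singleton:
> 1. Let $\lambda_r$ and $\rho_r$ be the solution and value of $\min_\lambda\max_v\max_{x,x'\in\mathcal A_v}\|\phi(x)-\phi(x')\|^2_{A(\lambda)^{-1}}$.
> 2. Using the shared seed, choose arms $x_1,\dots,x_J$ whose empirical distribution $\mu_r$ satisfies $A(\mu_r)\succeq A(\lambda_r)/4$ (Lemma 4).
> 3. Let $m_r=1+\lfloor40\cdot4^r\rho_r\ln(4r^2n^2V/\delta)/J\rfloor$. The owner of $x_i$ pulls it $m_r$ times and obtains the average $\bar y_i$. She broadcasts a stochastic rounding $z_i$ of $\sqrt{m_r}\,\bar y_i$.
> 4. Let $\hat F(x)=k_x^\top(K+J\xi I)^{-1}z/\sqrt{m_r}$, where $k_x=(k(x,x_i))_i$ and $K=(k(x_i,x_j))_{i,j}$.
> 5. Remove from each $\mathcal A_v$ every $x$ with $\max_{x'\in\mathcal A_v}\hat F(x')-\hat F(x)\ge2^{-r}$.

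### 5.2 Theoretical Performance of SparseCoKernel

**Theorem 2 (Multi-Task Upper Bound).** *Suppose $|F|\le1$, $\Delta_{\min}\le1$ and $\sqrt{\xi\rho_1}\,\|\theta^*\|\le\Delta_{\min}/16$. Let $R=\lceil\log_2(2/\Delta_{\min})\rceil$ and $\iota=\ln(4R^2n^2V/\delta)$. With probability at least $1-\delta$, SparseCoKernel returns all best arms within $R$ rounds, using in total at most*
$$R\big(2560\,\rho^*(\xi)\,\iota+J\big)\ \text{ pulls}\qquad\text{and}\qquad O\big(JR\log(\rho^*(\xi)+\iota+J)\big)\ \text{ bits}.$$

**Remark 3.** The condition on $\xi$ follows from the one in Theorem 1 of Du et al. With $J=J_0$, the total communication is $\tilde O(d_\xi)$ bits. For a common task, round $J_0$ up to a multiple of $V$ and give each agent $J/V$ of the chosen arms. The pulls are then shared equally, at a cost of $\tilde O(d_\xi+V)$ bits. The instances of Theorem 1 have $d_\xi\le d$ and $\rho^*(\xi)\le256H$ (Fact 3), so this cost is optimal up to logarithmic factors.

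### 5.3 The Cost of Exploiting Task Similarity

Du et al. show that a low-rank task kernel gives a speedup of about $V/\mathrm{rank}(K_{\mathcal Z})$. We now show that this gain requires communication of the order of the effective dimension.

Let $p$ be prime and $V=p^2$. In this subsection set $\ell=\lceil512\ln(100nV)\rceil$, and assume $\ell\le p$. Task $v=(v_1,v_2)\in\mathbb F_p^2$ has $\ell$ categorical attributes $z_{v,j}=v_1+jv_2$, for $j\in[\ell]$. Any two tasks agree in at most one attribute. Every agent has the arms $0,1,\dots,n$, and rewards are additive in the attributes:
$$F(z_v,x)=\frac1\ell\sum_{j=1}^\ell\theta^*_{(j,\,z_{v,j},\,x)}.$$
This is a product kernel with $K_{\mathcal X}=I$ and $\mathrm{rank}(K_{\mathcal Z})\le\ell p$.

**Theorem 3 (Multi-Task Lower Bound).** *Let $\Delta\in(0,1]$ and $\beta\ge100\ell^2$. Suppose an algorithm makes at most $Vn/(\beta\Delta^2)$ pulls in total. Suppose also that it returns all best arms with probability at least $0.9$ whenever $\|\theta^*\|_\infty\le\Delta$ and $\Delta_{\min}\ge\Delta/8$. Then it uses at least $\beta n/8$ bits.*

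**Remark 4.** Without communication, the agents need $\tilde\Theta(n/\Delta^2)$ pulls each, so $\beta$ is the speedup up to logarithmic factors. By Fact 3, SparseCoKernel with a small $\xi$ attains $\beta=\tilde\Omega(p)$ with $\tilde O(n\cdot\mathrm{rank}(K_{\mathcal Z}))$ bits. By Theorem 3, this speedup requires $\tilde\Omega(np)\ge\tilde\Omega(n\cdot\mathrm{rank}(K_{\mathcal Z}))$ bits. Its cost is therefore $\tilde\Theta(n\sqrt V)$ bits, compared with the $O(nV)$ numbers per round of Du et al.

## 6 Conclusion

We determined the worst-case number of bits needed for full speedup in CoPE-KB, up to logarithmic factors in general and up to constants on the hard common-task family. Unlike in MAB, this number grows linearly with the effective dimension. Our bounds do not match at smaller speedups: when $\beta\ll V$, we do not know whether the term $\beta d/V$ in Theorem 1 can be raised to $d$. It would also be useful to find an explicit hard arm set of moderate size.

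# Appendix

## A Proofs for the Common-Task Setting

Throughout, $\mathbb N$ includes $0$, and every $o(1)$ term depends only on $d$.

### A.1 Proof of Theorem 1

We first prove three lemmas. Call $D\in\mathbb N^\ell$ *light* if $\prod_a(1+D_a)\le d^7$. Let $\mathcal P$ be the span of the monomials in $\ell$ variables whose exponent vectors are light. For a function $g$ on $[-1,1]^\ell$ and $s\in\{\pm1\}^\ell$, let $\bar g(s)$ be the average of $g$ over the orthant with signs $s$. The symbols $\mathbb E_i,\mathbb E_j,\mathbb E_s$ denote uniform averages over $[L]$, $[m]$ and $\{\pm1\}^\ell$.

**Lemma 1 (Arm Set).** *With probability $1-o(1)$, the following all hold.*

*(i) Each coordinate lies in at most $2\ell L/d$ supports.*

*(ii) $\langle x_{i,j},x_{i',j'}\rangle\le1/(2\ell)$ whenever $(i,j)\ne(i',j')$.*

*(iii) For every $D\in\mathbb N^d$ with $\|D\|_1\le\eta d$, the restriction $D_{S_i}$ is light for all but a $d^{-2}$ fraction of $i\in[L]$.*

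*(iv) If $g$ is a product of at most $d$ members of $\mathcal P$ and $g\ge0$ on the cube, then for every $A\ge0$,*
$$\mathbb E_j\min\{\bar g(c_j),A\}\ \ge\ \mathbb E_s\min\{\bar g(s),A\}-A/d^2.$$

*Proof.* (i) Each count is binomial with mean $\ell d^2$. Apply Chernoff's bound and a union bound.

(ii) Two codewords have inner product above $\ell/2$ with probability at most $e^{-\ell/8}$. Two supports share more than $\ell/2$ coordinates with probability at most $2^\ell(\ell/d)^{\ell/2}$. Union bounds over the $m^2$ and $L^2$ pairs give the claim.

(iii) Fix $D$. For a uniform $\ell$-subset $S$, Maclaurin's inequality gives
$$\mathbb E\prod_{a\in S}(1+D_a)\le(1+\eta)^\ell\le e^{\eta\ell}\le d^4.$$
So $D_S$ fails to be light with probability at most $d^{-3}$. The probability that this happens for $d$ or more of the $d^3$ supports is at most $\binom{d^3}{d}d^{-3d}\le1/d!$. There are at most $4^d$ vectors $D$, and $4^d/d!\to0$.

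(iv) The Riemann zeta function satisfies $\zeta(20)<1+\eta$. Hence
$$\dim\mathcal P\le\sum_{D\in\mathbb N^\ell}\Big(\frac{d^7}{\prod_a(1+D_a)}\Big)^{20}=d^{140}\zeta(20)^\ell\le d^{144}.$$
Since $1\in\mathcal P$, we may assume that $g$ has exactly $d$ factors. For each $s$, the quantity $\bar g(s)-t$ is a polynomial of degree at most $d$ in $t$ and the coefficients of the factors. There are at most $d^{145}+1\le2^\ell$ such variables. By Fact 1, as $g$ and $t$ vary, there are only $\exp(O(d^{145}\ln d))$ distinct sets $\{s:\bar g(s)>t\}$.

By Hoeffding's inequality, the fraction of codewords in a fixed set differs from the density of that set by more than $d^{-2}$ with probability at most $2\exp(-2d^{146})$. So with probability $1-o(1)$ this happens for none of the sets. Integrating over $t\in[0,A]$ proves (iv). ∎

A *procedure* is a randomized sequential experiment. It adaptively pulls vectors $\phi_t\in\mathbb R^d$ with $\|\phi_t\|_1\le1$, and observes $\Delta\langle\phi_t,u\rangle+\varepsilon_t$ with independent $\varepsilon_t\sim\mathcal N(0,1)$.

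**Lemma 2 (Insensitivity).** *Suppose a procedure makes at most $N$ pulls and its output $\Pi$ takes at most $2^b$ values. Let $u$ be uniform on $[-1,1]^d$. Let $\sigma_a$ be the total variation distance between the laws of $(u_{-a},\Pi)$ given $u_a>0$ and given $u_a<0$. Then*
$$\sum_{a=1}^d\sigma_a\le\Delta\sqrt{2Nb}.$$

*Proof.* Let $P_\pi(u)=\Pr_u(\Pi=\pi)$ for $u\in\mathbb R^d$, and let $G=\Delta\sum_t\varepsilon_t\phi_t$. Gaussian change of measure gives
$$P_\pi(u+h)=\mathbb E_u\Big[\mathbf 1\{\Pi=\pi\}\exp\Big(\langle G,h\rangle-\frac{\Delta^2}{2}\sum_t\langle\phi_t,h\rangle^2\Big)\Big].$$
Thus $P_\pi$ is smooth, and it is either identically zero or everywhere positive. In the second case, $\gamma:=\nabla\ln P_\pi(u)=\mathbb E_u[G\mid\Pi=\pi]$. Since $|\langle\phi_t,h\rangle|\le\|h\|_\infty$, Jensen's inequality yields
$$1\ge P_\pi(u+h)\ge P_\pi(u)\exp\big(\langle\gamma,h\rangle-N\Delta^2\|h\|_\infty^2/2\big).$$
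Choosing $h=\mathrm{sign}(\gamma)\|\gamma\|_1/(N\Delta^2)$ gives $\|\gamma\|_1^2\le2N\Delta^2\ln(1/P_\pi(u))$. The entropy of $\Pi$ is at most $b\ln2\le b$, so by concavity of the square root,
$$\sum_\pi\|\nabla P_\pi(u)\|_1\le\Delta\sum_\pi P_\pi(u)\sqrt{2N\ln(1/P_\pi(u))}\le\Delta\sqrt{2Nb}.$$
Finally,
$$\sigma_a=\frac12\,\mathbb E_{u_{-a}}\sum_\pi\Big|\int_0^1\big(P_\pi(t,u_{-a})-P_\pi(-t,u_{-a})\big)\,dt\Big|\le\mathbb E_u\sum_\pi|\partial_aP_\pi(u)|.$$
Summing over $a$ completes the proof. ∎

From now on, let $c_0=(\eta/70)^2$.

**Lemma 3 (Low Degree).** *Suppose a procedure makes at most $c_0H$ pulls, and let $q(u)$ be the probability of some event in its run. Then on $[-1,1]^d$ we can write $q=\sum_{D\in\mathbb N^d}q_D$, where each $q_D$ is a polynomial that is nonnegative on the cube and has degree at most $D_a$ in $u_a$. Moreover, for every $u$ in the cube,*
$$\sum_{\|D\|_1>\eta d}q_D(u)\le2e^{-\eta d/4}.$$

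*Proof.* Generate the reward of $\phi_t$ as $W_{t,0}+\sum_a\mathrm{sign}(\phi_{t,a})W_{t,a}$, using independent variables
$$W_{t,a}\sim\mathcal N\big(\Delta|\phi_{t,a}|u_a,\ |\phi_{t,a}|\big),\qquad W_{t,0}\sim\mathcal N\big(0,\ 1-\|\phi_t\|_1\big).$$
This reward has the correct law. Put $Z_a=\Delta\sum_tW_{t,a}$ and $\nu_a=\Delta^2\sum_t|\phi_{t,a}|$, so that $\sum_a\nu_a\le c_0d$. The likelihood ratio of this enlarged run with respect to $u=0$ is $\prod_a\exp(Z_au_a-\nu_au_a^2/2)$.

After the run, draw conditionally independent variables
$$I_a\sim\mathrm{Poisson}(|Z_a|+Z_au_a),\qquad I'_a\sim\mathrm{Poisson}\big(\nu_a(1-u_a^2)/2\big).$$
Both rates are nonnegative on the cube. Let $q_D(u)$ be the probability that the event occurs and $I+2I'=D$. When we multiply the likelihood ratio by the Poisson probabilities, all exponentials in $u$ cancel, and what remains is
$$\prod_ae^{-|Z_a|-\nu_a/2}\,\frac{(|Z_a|+Z_au_a)^{I_a}}{I_a!}\cdot\frac{(\nu_a(1-u_a^2)/2)^{I'_a}}{I'_a!}.$$
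This is a polynomial with bounded coefficients and degree at most $I_a+2I'_a$ in $u_a$. We obtain $q_D$ by integrating it over the event under $u=0$ and summing over the finitely many pairs with $I+2I'=D$. So $q_D$ has the stated form.

It remains to bound the tail. For each $s\in\{\pm1\}^d$, the martingale sum $\sum_as_a(Z_a-\nu_au_a)$ is sub-Gaussian with variance proxy $c_0d$. It therefore exceeds $2\sqrt{c_0}\,d$ with probability at most $e^{-2d}$. By a union bound over $s$, with probability at least $1-e^{-d}$,
$$\|Z\|_1\le c_0d+2\sqrt{c_0}\,d\le3\sqrt{c_0}\,d.$$
Given such a run, $\sum_a(I_a+I'_a)$ is Poisson with mean at most $2\|Z\|_1+c_0d/2\le7\sqrt{c_0}\,d=\eta d/10$. It exceeds $\eta d/2$ with probability at most $\exp((e-1)\eta d/10-\eta d/2)\le e^{-\eta d/4}$. Since $\|I+2I'\|_1\le2\sum_a(I_a+I'_a)$, the tail bound follows. ∎

**Proof of Theorem 1(a).** Append the answer of agent $1$ to the blackboard, and call the result $\Pi$. For a fixed seed, $\Pi$ takes at most $2^b$ values, where $b=B+\lceil\log_2n\rceil$. In any run, at most $V'=\min\{V,B+1\}$ agents write. An agent can postpone her pulls until she has to write, without changing the law of $\Pi$. So $\Pi$ is the output of a procedure with at most $V'T$ pulls.

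Define the *planted law* as follows. Choose $(i,j)$ uniformly. Draw $u$ uniformly from $[-1,1]^d$ conditioned on $\mathrm{sign}(u_{S_i})=c_j$, and set $\theta^*=\Delta u$.

Given $(i,j)$, we have $\mathbb Eu=(\ell/2)x_{i,j}$. For any other pattern arm $x'$, Lemma 1(ii) gives $\mathbb E\langle x_{i,j}-x',u\rangle\ge1/4$. Also $\|x_{i,j}-x'\|_2^2\le4/\ell$. By Hoeffding's inequality, $\langle x_{i,j}-x',u\rangle<1/8$ has probability at most $e^{-\ell/512}$. Likewise $\langle x_{i,j},u\rangle<3/8$ has probability at most $e^{-\ell/32}$, whereas $\langle e_a/4,u\rangle\le1/4$ always holds. Hence, with probability at least $1-ne^{-\ell/512}=1-o(1)$, we have $\theta^*\in\Theta_\Delta$ with best arm $x_{i,j}$.

We can therefore fix the shared seed so that, under the planted law, the answer is $x_{i,j}$ with probability at least $1/2-o(1)$. Steps 1–3 prove that, for an absolute constant $c_1>0$,
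$$b\le\eta d/4\quad\Longrightarrow\quad V'b\ge c_1\beta d.\tag{1}$$

*Step 1: Replace each agent by a member of $\mathcal P$.* Let $q_{v,\pi}(u)$ be the probability that agent $v$ writes her bits of $\pi$ when she is shown the other agents' bits of $\pi$. Given $u$, the agents have independent noise and independent private randomness. Therefore
$$P_\pi(u)=\prod_vq_{v,\pi}(u),$$
where the product runs over the at most $V'\le b\le d$ agents who write in $\pi$.

Since $T\le c_0H$, Lemma 3 applies to each factor. Let $\tilde q^{\,i}_{v,\pi}$ be the sum of those terms of $q_{v,\pi}$ for which $\|D\|_1\le\eta d$ and $D_{S_i}$ is light. Put $\tilde P^i_\pi=\prod_v\tilde q^{\,i}_{v,\pi}$. Then $0\le\tilde P^i_\pi\le P_\pi$ on the cube. Once the coordinates outside $S_i$ are fixed, each $\tilde q^{\,i}_{v,\pi}$ belongs to $\mathcal P$.

Lemma 1(iii) and Lemma 3 give
$$\mathbb E_i\big(q_{v,\pi}-\tilde q^{\,i}_{v,\pi}\big)\le2e^{-\eta d/4}+d^{-2}q_{v,\pi}.$$
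We also have $\prod_vq_v-\prod_v\tilde q_v\le\sum_v(q_v-\tilde q_v)\prod_{v'\ne v}q_{v'}$ whenever $0\le\tilde q_v\le q_v$. So for every $u$ in the cube,
$$\mathbb E_i\sum_\pi\big(P_\pi(u)-\tilde P^i_\pi(u)\big)\le2^b\cdot2de^{-\eta d/4}+1/d=o(1).\tag{2}$$

*Step 2: Replace the code by all sign patterns.* Fix $i$, a possible transcript $\pi$, and the vector $w$ of coordinates outside $S_i$. Let $f(s)$ and $\tilde f(s)$ be the averages of $P_\pi(\cdot,w)$ and $\tilde P^i_\pi(\cdot,w)$ over the orthant $s$. Put $\mu=\mathbb E_sf(s)$ and $\tilde\mu=\mathbb E_s\tilde f(s)$. Note that $\sum_\pi\mu=1$. Under the planted law, $f(c_j)$ is the probability of $\pi$ given $(i,j,w)$.

The answer in $\pi$ equals $x_{i,j}$ for at most one $j$. Using this fact and then Lemma 1(iv),
$$\begin{aligned}\mathbb E_j\big[f(c_j)\mathbf 1\{\text{answer}\ne x_{i,j}\}\big]&\ge\mathbb E_j\min\{\tilde f(c_j),d\tilde\mu\}-d\tilde\mu/m\\&\ge\mathbb E_s\min\{\tilde f(s),d\tilde\mu\}-2\mu/d.\end{aligned}$$
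Let $\Gamma=\mathbb E_s\min\{f(s),d\mu\}$, so that $\Gamma\le\mu$. Since $\tilde f\le f$,
$$\mathbb E_s\min\{\tilde f,d\tilde\mu\}\ge\frac{\tilde\mu}{\mu}\,\mathbb E_s\min\{\tilde f,d\mu\}\ge\frac{\tilde\mu}{\mu}\big(\Gamma-(\mu-\tilde\mu)\big)\ge\Gamma-2(\mu-\tilde\mu).$$
Sum over $\pi$, average over $i$ and uniform $w$, and use (2). Under the planted law, this gives
$$\Pr(\text{answer}\ne x_{i,j})\ge\mathbb E_i\mathbb E_w\sum_\pi\Gamma-o(1).\tag{3}$$

*Step 3: Bound the information about a uniform pattern.* In this step $u$ is uniform on the whole cube. For fixed $i$, let $s=\mathrm{sign}(u_{S_i})$, and let $\Lambda=\ln(f(s)/\mu)$, evaluated at the realized $(w,\Pi)$. Since $\Gamma\ge\mathbb E_s[f(s)\mathbf 1\{f(s)\le d\mu\}]$, we have
$$\mathbb E_w\sum_\pi\Gamma\ge\Pr(\Lambda\le\ln d).$$
The mean of $\Lambda$ is the mutual information $\mathcal I_i=I(s;\Pi\mid w)$. Also $\mathbb Ee^{-\Lambda}\le1$, so the negative part of $\Lambda$ has mean at most $1$. By Markov's inequality,
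$$\Pr(\Lambda>\ln d)\le(\mathcal I_i+1)/\ln d.$$

Write $\mathsf H$ for entropy in nats. The chain rule, and the fact that conditioning reduces entropy, give
$$\mathsf H(s\mid w,\Pi)\ge\sum_{a\in S_i}\mathsf H(s_a\mid u_{-a},\Pi).$$
A random sign with mean $y$ has entropy at least $(1-|y|)\ln2$. Moreover, $\mathbb E\big|\mathbb E[s_a\mid u_{-a},\Pi]\big|=\sigma_a$. Hence $\mathcal I_i\le\sum_{a\in S_i}\sigma_a$. By Lemma 1(i), Lemma 2 and $T\Delta^2=d/\beta$,
$$\mathbb E_i\mathcal I_i\le\frac{2\ell}{d}\,\Delta\sqrt{2V'Tb}=2\ell\sqrt{\frac{2V'b}{\beta d}}.$$
Combining these bounds with (3) and $\ell\le4\ln d/\eta$, we obtain
$$\frac12-o(1)\le\frac8\eta\sqrt{\frac{2V'b}{\beta d}}.$$
This proves (1).

*Step 4: Conclude.* For a single agent who does not communicate, $V'b=O(\log d)$, which contradicts (1). So no single agent succeeds with probability $1/2$ on all of $\Theta_\Delta$ using at most $c_0H$ pulls. As in Karpov and Zhang (2023), a single agent can simulate our algorithm with $V'T$ pulls. It follows that $V\ge V'>c_0\beta$.

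If $b>\eta d/4$, this gives $V'b\ge(c_0\eta/4)\beta d$. Together with (1), we get $V'b\ge c_2\beta d$ in all cases, for an absolute constant $c_2>0$. Since $V'\le\min\{V,b\}$,
$$b\ge\max\big\{c_2\beta d/V,\ \sqrt{c_2\beta d},\ c_0\beta\big\}.$$
In particular $b\ge\sqrt{c_2d}\ge2\lceil\log_2n\rceil$ for large $d$, so $B\ge b/2$. ∎

**Proof of Theorem 1(b).** Write $\theta^*=\Delta u$, and let $g=\lceil V/d\rceil$, so that $g\le2/\Delta^2$. Create $g$ jobs for each coordinate $a$. A job pulls $e_a/4$ exactly $\lceil16/(g\Delta^2)\rceil\le18/(g\Delta^2)$ times. It yields an unbiased estimate $y$ of $u_a$ with variance proxy at most $g$. Give each agent at most $\lceil gd/V\rceil\le2gd/V$ jobs. Then $T\le36H/V$.

For each job, the agent writes a stochastic rounding of $y/\sqrt g$ in signed unary. This takes $O(1)$ bits in expectation. By Markov's inequality, a cap of $O(gd)=O(d+V)$ bits is exceeded with probability at most $0.05$.

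Rounding adds variance proxy at most $1/4$, by Hoeffding's lemma. Rescaling and averaging the $g$ reports on each coordinate thus gives independent unbiased estimates $\hat u_a$ with variance proxy $5/4$. All agents return the pattern arm that maximizes $\langle x,\hat u\rangle$. The error in comparing two pattern arms has variance proxy at most $5/\ell$. So a wrong arm wins with probability at most $ne^{-\ell/640}=o(1)$. ∎

### A.2 Proof of Corollary 1

(a) Take $\Delta=16\kappa\sqrt{d/(VT)}\le d^{-1/2}$, so that $\Theta_\Delta$ lies in the unit ball. On $\Theta_\Delta$, each suboptimal pull costs at least $\Delta/8$. The expected fraction of suboptimal pulls is therefore at most $8\kappa\sqrt{dVT}/(VT\Delta)=1/2$.

Use the shared seed to pick a uniformly random agent and step. At the end, that agent writes the arm she pulled at that step, and agent $1$ returns it. Theorem 1(a) applies with $\beta=H/T=V/(256\kappa^2)$, and gives
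$$B+\lceil\log_2n\rceil\ge c\max\{d/(256\kappa^2),\sqrt d\}.$$
Since $\log n=o(\sqrt d)$, we get $B=\Omega(d/\kappa^2)$.

(b) We use the standard reduction from memory to communication. Let $N$ be the learner's budget. Theorem 1(a) with $V=1$ gives $N>c_0H$. Split the run into segments of $T=\lfloor c_0H\rfloor$ pulls, and assign one segment to each of $V=\lceil N/T\rceil\le2N/T$ agents. Each agent writes the memory state at the end of her segment, so $B=VM$. Theorem 1(a) gives $VM\ge cd/V$. Hence $N\ge TV/2=\Omega(H\sqrt{d/M})$. ∎

## B Proofs for the Multi-Task Setting

### B.1 Proof of Theorem 2

**Lemma 4 (Sparse Designs).** *For every $\lambda$ and every $J\ge J_0$, there are $J$ arms, with repetitions allowed, whose empirical distribution $\mu$ satisfies $A(\mu)\succeq A(\lambda)/4$.*

*Proof.* It suffices to work in the span of the features, which has dimension at most $nV$. Write $A=A(\lambda)$, $w_x=\|\phi(x)\|^2_{A^{-1}}$ and $\bar w=\sum_x\lambda_xw_x\le d_\xi$. If $\bar w=0$, any arms will do. Otherwise, draw $J$ arms independently from $p_x=\lambda_x(1+w_x/\bar w)/2$. The matrices
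$$Y_x=A^{-1/2}\big(\xi I+(\lambda_x/p_x)\phi(x)\phi(x)^\top\big)A^{-1/2}$$
are positive semidefinite, have mean $I$, and have norm at most $1+2d_\xi$. By Fact 2, their average dominates $I/2$ with probability at least $1/2$. Since $\lambda_x/p_x\le2$, their average is dominated by $2A^{-1/2}A(\mu)A^{-1/2}$. ∎

**Proof of Theorem 2.** Condition on the past and on the arms chosen in round $r\le R$. The errors $e_i=z_i/\sqrt{m_r}-F(x_i)$ are independent, centered and sub-Gaussian with variance proxy $5/(4m_r)$. For $x,x'\in\mathcal A_v$, put $\psi=\phi(x)-\phi(x')$. The estimation error of $\hat F(x)-\hat F(x')$ is
$$\frac1J\sum_i\psi^\top A(\mu_r)^{-1}\phi(x_i)\,e_i\ -\ \xi\,\psi^\top A(\mu_r)^{-1}\theta^*.$$
We have $\|\psi\|^2_{A(\mu_r)^{-1}}\le4\rho_r\le4\rho_1$. So the first term has variance proxy at most $5\rho_r/(m_rJ)$. The second term has absolute value at most $2\sqrt{\xi\rho_1}\|\theta^*\|\le\Delta_{\min}/8\le2^{-r-1}$.

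By the choice of $m_r$ and a union bound, all errors in round $r$ are below $2^{-r}$, except with probability $\delta/(2r^2)$. These probabilities sum to less than $5\delta/6$. Assume that none of the failures occurs.

Then no best arm is ever removed, and round $r$ removes every arm whose gap is at least $2^{1-r}$. So the algorithm stops correctly by round $R$. At the start of round $r$, every remaining gap is at most $2^{2-r}$; for $r=1$ this follows from $|F|\le1$. Using the design that attains $\rho^*(\xi)$ and the triangle inequality, we get $\rho_r\le64\cdot4^{-r}\rho^*(\xi)$. Hence $m_rJ\le2560\rho^*(\xi)\iota+J$.

Finally, with probability at least $1-\delta/6$, every integer sent in the first $R$ rounds satisfies $|z_i|\le\sqrt{m_r}+\sqrt{2\ln(12JR/\delta)}+1$. A self-delimiting binary code then uses $O(\log(\rho^*(\xi)+\iota+J))$ bits per integer. ∎

### B.2 Proof of Theorem 3

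Set all coordinates of $\theta^*$ that belong to arm $0$ to $\Delta/4$. Write the other $\ell pn$ coordinates as $\Delta u$. Pulls of arm $0$ can be simulated without knowing $u$, and every other feature vector has $\ell_1$ norm $1$. So for each value of the shared seed, Lemma 2 applies to the blackboard contents $\Pi$, with $N=Vn/(\beta\Delta^2)$ and $b=B$. Below, $\sigma_a$ is averaged over the seed.

Fix a task $v$ and an arm $x\ge1$. Let $S$ be the set of the $\ell$ coordinates in $F(z_v,x)$, and let $w$ consist of the seed and all other coordinates. Let $\mathbb P$ be the joint law of $u$ and the run when $u$ is uniform on the cube. Let $\mathbb P_+$ be $\mathbb P$ conditioned on $u_a>0$ for all $a\in S$.

*Step 1: Agent $v$ distinguishes $\mathbb P$ from $\mathbb P_+$.* Any other task–arm pair uses at most one coordinate of $S$. So under $\mathbb P_+$, its reward has mean at most $\Delta/(2\ell)\le\Delta/16$, unless the arm is $0$. By Hoeffding's inequality, each of the following statements fails with probability at most $nVe^{-\ell/512}\le0.01$.

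- Under $\mathbb P$, in every task, all arms other than $0$ have reward at most $\Delta/8$.
- Under $\mathbb P_+$, the same holds, except that $F(z_v,x)\ge3\Delta/8$.

In both cases $\Delta_{\min}\ge\Delta/8$. Let $\tau$ count the pulls of $x$ by agent $v$, and put $\kappa=\Delta^2\mathbb E_{\mathbb P}\tau$. Let $E$ be the event that $v$ does not answer $x$ and $\Delta^2\tau\le1/25$. Correctness and Markov's inequality give
$$\mathbb P(E)\ge0.89-25\kappa,\qquad\mathbb P_+(E)\le0.11.\tag{4}$$

*Step 2: Her own pulls of $x$ matter little.* Define $\mathbb Q$ and $\mathbb Q_+$ in the same way as $\mathbb P$ and $\mathbb P_+$, except that agent $v$'s pulls of $x$ return pure noise. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\kappa/2$. The event $E$ depends on the rewards of those pulls only through the first $\lfloor1/(25\Delta^2)\rfloor$ of them, whose total divergence is at most $1/50$. By Pinsker's inequality,
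$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt\kappa/2,\qquad|\mathbb P_+(E)-\mathbb Q_+(E)|\le0.1.\tag{5}$$

*Step 3: The other agents reveal little.* Under $\mathbb Q$, the reward distributions of agent $v$ depend only on $w$. Those of any other agent depend on $w$ and on at most one coordinate of $S$. Let $U$ denote agent $v$'s private randomness and observations. By the product form of transcript probabilities, the coordinates in $S$ are independent given $(w,\Pi,U)$, and their conditional law does not depend on $U$.

Put $y_a=\mathbb E_{\mathbb Q}[\mathrm{sign}(u_a)\mid w,\Pi]$. On $(w,\Pi,U)$, the density of $\mathbb Q_+$ with respect to $\mathbb Q$ is then
$$\prod_{a\in S}(1+y_a)\ge1-\sum_{a\in S}|y_a|.$$
The quantity $\mathbb E_{\mathbb Q}|y_a|$ is the $L^1$ distance between the measures $\mathbb Q(u_a>0,(w,\Pi)\in\cdot)$ and $\mathbb Q(u_a<0,(w,\Pi)\in\cdot)$. Under $\mathbb P$, the corresponding distance is at most $\sigma_a$. So (5) gives $\mathbb E_{\mathbb Q}|y_a|\le\sigma_a+\sqrt\kappa$. Since $E$ is determined by $(w,\Pi,U)$,
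$$\mathbb Q_+(E)\ge\mathbb Q(E)-\sum_{a\in S}\sigma_a-\ell\sqrt\kappa.\tag{6}$$

*Step 4: Average.* Combining (4), (5) and (6),
$$0.68\le25\kappa+(\ell+\tfrac12)\sqrt\kappa+\sum_{a\in S}\sigma_a.$$
Average this inequality over the $nV$ pairs $(v,x)$. The average of $\kappa$ is at most $1/\beta\le1/(100\ell^2)$, so the first two terms contribute at most $0.12$. Each coordinate belongs to exactly $p$ of the $np^2$ sets $S$. Lemma 2 therefore gives
$$\frac12\le\frac{\Delta\sqrt{2NB}}{np}=\sqrt{\frac{2B}{\beta n}},$$
that is, $B\ge\beta n/8$. ∎

## C Technical Tools

**Fact 1** (Warren, 1968; in the form of Matoušek, 2002, Theorem 6.2.1). *If $M\ge r\ge2$, then $M$ real polynomials of degree at most $D$ in $r$ variables have at most $(50DM/r)^r$ sign patterns.*

**Fact 2** (Matrix Chernoff; Tropp, 2012). *Let $Y_1,\dots,Y_J$ be independent positive semidefinite $r\times r$ matrices with $\mathbb EY_i=I$ and $\|Y_i\|\le C$. Then $\lambda_{\min}(\sum_iY_i)\le J/2$ with probability at most $re^{-J/(8C)}$.*

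**Fact 3** (Kiefer and Wolfowitz, 1960). *If finitely many features span a space of dimension $r$, then some $\lambda$ satisfies $\max_x\|\phi(x)\|^2_{\Sigma_\lambda^{-1}}=r$, with the inverse taken on that space. Consequently $\rho_1\le4r$ and $\rho^*(\xi)\le4r/\Delta_{\min}^2$ for every $\xi>0$.*
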